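\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\bm{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\amax}{\alpha_{\max}}

\title{AdGT: Linear Convergence from a Single Convex Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
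AdGT is a decentralized gradient-tracking method whose stepsizes vary across
agents and iterations. Ghaderyan and Werner proved its linear convergence for
smooth, strongly convex local objectives by coupling three error recursions
through a comparison matrix. This paper gives a shorter proof that rests on one
inequality for one convex potential. The inequality follows from the quadratic
bounds for smooth, strongly convex functions and from the convexity of the
square; the gradient-tracking error is never estimated. We recover the original
theorem in full, with a rate equal to the spectral radius of the comparison
matrix. The same proof lowers the sufficient safety factor from cubic to linear
in the condition number.
\end{abstract}

\noindent\textbf{Keywords:} Adaptive stepsize, decentralized optimization,
gradient tracking, Lyapunov function.

\section{Introduction}

In decentralized optimization, $n$ agents communicate with their neighbors in a
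network in order to compute
\begin{equation}\label{eq:problem}
 \bm x^*\in\argmin_{\bm x\in\R^p}\ \frac1n\sum_{i=1}^n f_i(\bm x),
\end{equation}
where only agent $i$ knows $f_i$. Gradient tracking
(GT)~\cite{xu2015,next,quli,diging} solves \eqref{eq:problem} by letting each
agent move along a running estimate of the average gradient.

Linear convergence of GT is usually proved by bounding several errors in terms
of one another. In~\cite{quli}, the consensus, tracking, and optimality errors
are coupled through a nonnegative $3\times3$ matrix. In~\cite{diging}, a cycle
of estimates is closed with the small-gain theorem. The small-gain argument was
extended to agent-dependent stepsizes in~\cite{uncoordinated,spectral}, provided
that the stepsizes are close to each other. Comparison matrices were used
without this restriction in~\cite{frost} and, for Barzilai--Borwein stepsizes
with several consensus rounds, in~\cite{gao}.

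Scalar potentials have also been used when the stepsize is common to all agents.
In~\cite{sonata,kl}, a decrease in the objective compensates for the consensus
and tracking errors. More recently, \cite{alghunaim} obtained a one-step
contraction over time-varying networks. These analyses still bound the tracking
error through a recursion of its own before combining it with the other errors.

Ghaderyan and Werner~\cite{adgt} introduced AdGT, in which every agent applies
the stepsize rule of~\cite{mm} with a common safety factor $\gamma$. Their main
result \cite[Theorems~1 and~2]{adgt} states that, for sufficiently large
$\gamma$, a comparison matrix $\Upsilon$ has spectral radius $\rho(\Upsilon)<1$
and the iterates converge with a rate arbitrarily close to $\rho(\Upsilon)$. The
proof has the same structure as those in~\cite{quli,gao}. It bounds the norm of
the tracker and the change in the iterates, invokes a contraction lemma for
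gradient descent, derives three coupled recursions, and iterates them in a
matrix norm adapted to $\Upsilon$. This raises a question:
\begin{center}\itshape
Can the convergence of AdGT be obtained from a single inequality,\\
with no loss in the admissible safety factors or in the rate?
\end{center}

We show that it can. The tracker is the exact gradient of a Lagrangian, so it
need not be treated as an inexact estimate of the average gradient. Our
potential is the largest penalized value of this Lagrangian among the points
that have the same average as the current iterate.

\textit{Contributions:}
\begin{itemize}
\item We prove one descent inequality for this potential
(Lemma~\ref{lem:descent}). It replaces the three recursions, their auxiliary
bounds, and the contraction lemma, and it makes the potential decrease
geometrically (Theorem~\ref{thm:gt}).
\item We deduce the main result of~\cite{adgt} under its original hypotheses,
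with the rate $\rho(\Upsilon)$ itself (Theorem~\ref{thm:adgt}). The matrix
$\Upsilon$ enters only when we compare constants.
\item As a by-product, $\gamma\ge\kappa/(1-\lambda)^2$ suffices for linear
convergence, where $\kappa$ is the condition number and $1-\lambda$ is the
spectral gap. The condition in~\cite{adgt} is cubic in $\kappa$
(Remark~\ref{rem:gamma}).
\end{itemize}
Two short steps are retained from~\cite{adgt} and proved again here: the range
of the stepsizes, and the check that $\rho(\Upsilon)<1$.

Section~\ref{sec:design} recalls AdGT and constructs the potential.
Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion}
concludes. The appendices contain the proofs.

\textit{Notation:} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the
Euclidean or Frobenius inner product and norm. For $\bv\in\R^{n\times p}$, let
$\bar\bv=\frac1n\one\one^\top\bv$ and $\tilde\bv=\bv-\bar\bv$. Thus $\tilde\bv$
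is the orthogonal projection of $\bv$ onto the subspace
$\cZ=\{\bu\in\R^{n\times p}:\bar\bu=0\}$. Inequalities between vectors are
componentwise.

\section{Design of the Potential}\label{sec:design}

We work in the setting of~\cite{adgt}, with $n\ge2$ agents.

\begin{assumption}\label{as:network}
The network is a connected undirected graph. The mixing matrix $W=[w_{ij}]$ is
symmetric and doubly stochastic, and $w_{ij}>0$ exactly when $i=j$ or $i$ and
$j$ are neighbors.
\end{assumption}

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$ be the eigenvalues of $W$,
and set
\[
 \lambda=\max\{|\lambda_2|,|\lambda_n|\},\qquad
 \omega=1-\lambda_n,\qquad
 \chi=1+\frac{\lambda\omega}{1-\lambda}.
\]
Then $\omega$ is the spectral norm of $W-I$, and
$1-\lambda\le\omega\le1+\lambda$.

\begin{assumption}\label{as:functions}
Each $f_i:\R^p\to\R$ is $\mu_i$-strongly convex, with $\mu_i>0$, and has an
$L_i$-Lipschitz gradient.
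\end{assumption}

Put $\mu=\min_i\mu_i$, $L=\max_iL_i$, and $\kappa=L/\mu$. For
$\bx\in\R^{n\times p}$ with rows $\bm x_i^\top$, let
$f(\bx)=\sum_if_i(\bm x_i)$. Let $\bx^*=\one(\bm x^*)^\top$ and
$f^*=f(\bx^*)$. Assumption~\ref{as:functions} gives the usual bounds
\begin{equation}\label{eq:quadratic}
 \frac\mu2\|\bv-\bx\|^2
 \le f(\bv)-f(\bx)-\ip{\nabla f(\bx)}{\bv-\bx}
 \le\frac L2\|\bv-\bx\|^2 .
\end{equation}

AdGT starts from an arbitrary $\bx^0$ and $\by^0=\nabla f(\bx^0)$. With
$D^k=\diag(\alpha_1^k,\dots,\alpha_n^k)$, it iterates
\begin{equation}\label{eq:gt}
 \bx^{k+1}=W(\bx^k-D^k\by^k),\qquad
 \by^{k+1}=W\by^k+\nabla f(\bx^{k+1})-\nabla f(\bx^k).
\end{equation}
The stepsizes follow the rule
\begin{equation}\label{eq:rule}
 \alpha_i^{k+1}
 =\min\left\{\frac1{2\gamma L_{f_i}^k},\ \sqrt{1+\theta_i^k}\,\alpha_i^k\right\},
 \qquad
 L_{f_i}^k=\frac{\|\nabla f_i(\bm x_i^{k+1})-\nabla f_i(\bm x_i^k)\|}
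                {\|\bm x_i^{k+1}-\bm x_i^k\|},
\end{equation}
where $\gamma>0$, $\theta_i^0=0$, and $\theta_i^k=\alpha_i^k/\alpha_i^{k-1}$ for
$k\ge1$. An agent with $\bm x_i^{k+1}=\bm x_i^k$ at some $k\ge1$ keeps its
stepsize.

\begin{assumption}\label{as:init}
For every agent, $\bm x_i^1\ne\bm x_i^0$ and $\alpha_i^0\ge1/(2\gamma L_i)$.
\end{assumption}

\subsection{From the Lagrangian to the Potential}

We use the known primal--dual form of GT~\cite{jakovetic,spectral}. The variable
$\bz^k=\by^k-\nabla f(\bx^k)$ satisfies
\begin{equation}\label{eq:z}
 \bz^0=0,\qquad \bz^{k+1}=\bz^k+(W-I)\by^k,
\end{equation}
so $\bz^k\in\cZ$ for all $k$. The tracker $\by^k$ is the gradient at $\bx^k$ of
the Lagrangian $\bv\mapsto f(\bv)-f^*+\ip{\bz^k}{\bv}$.

Consider a test point $\bar\bx^k+\bu$ with $\bu\in\cZ$. By the symmetry of $W$,
update~\eqref{eq:z} changes the Lagrangian at this point by
$\ip{\by^k}{W\bu-\bu}$. To first order, this is the effect of replacing $\bu$
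with $W\bu$. Updating the multiplier therefore acts like mixing the test point,
and mixing contracts $\bu$ just as it contracts $\tilde\bx^k$. This suggests
following the worst test point.

\begin{definition}\label{def:V}
Fix $0\le\sigma<r<1$. For $\bx\in\R^{n\times p}$ and $\bz\in\cZ$, let
\begin{equation}\label{eq:V}
 V(\bx,\bz)=\sup_{\bu\in\cZ}\left\{
 f(\bar\bx+\bu)-f^*+\ip{\bz}{\bu}
 +\frac{L}{r-\sigma}\bigl(\|\tilde\bx\|^2-r\|\bu\|^2\bigr)\right\}.
\end{equation}
\end{definition}

The supremum is finite by~\eqref{eq:quadratic}, because $Lr/(r-\sigma)>L/2$. As
a supremum of convex functions of $(\bx,\bz)$, the potential $V$ is convex.
Taking $\bu=0$ and using strong convexity in~\eqref{eq:problem} gives
\begin{equation}\label{eq:lower}
 V(\bx,\bz)\ge\frac\mu2\|\bar\bx-\bx^*\|^2+L\|\tilde\bx\|^2
 \ge\frac\mu2\|\bx-\bx^*\|^2 .
\end{equation}

\begin{remark}
Maximizing a Lagrangian against a quadratic penalty is familiar from smoothed
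gap functions~\cite{smoothgap}, although we have not seen~\eqref{eq:V} used for
GT. The proofs also borrow Polyak's bound on the optimality gap by the squared
gradient norm~\cite{polyak}, and the device of writing an iteration as an
average of the identity and another map~\cite{bc}.
\end{remark}

\section{Main Results}\label{sec:main}

The only property of rule~\eqref{eq:rule} that we need is the range of its
stepsizes, which is \cite[Lemma~1]{adgt}.

\begin{lemma}\label{lem:range}
Under Assumptions~\ref{as:functions} and~\ref{as:init}, rule~\eqref{eq:rule}
gives $\frac1{2\gamma L}\le\alpha_i^k\le\frac1{2\gamma\mu}$ for all $i$ and all
$k\ge1$.
\end{lemma}

See Appendix~\ref{app:range} for the proof. The next lemma is the central
estimate. It holds for an arbitrary step $\bs$, which is why unequal and
time-varying stepsizes require no extra work.

\begin{lemma}\label{lem:descent}
Let Assumptions~\ref{as:network} and~\ref{as:functions} hold, and let
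$\sigma$, $r$, and $V$ be as in Definition~\ref{def:V}. Let $U$ be a symmetric
$n\times n$ matrix with $U\one=\one$ and $\|U\bu\|\le\sigma\|\bu\|$ for all
$\bu\in\cZ$. Given $\bx,\bs\in\R^{n\times p}$ and $\bz\in\cZ$, set
\[
 \by=\nabla f(\bx)+\bz,\qquad \bx'=U\bx-W\bs,\qquad \bz'=\bz+(U-I)\by .
\]
Then
\begin{equation}\label{eq:descent}
 V(\bx',\bz')\le rV(\bx,\bz)+\frac{1-r}{2\mu}\|\by\|^2-\ip{\by}{\bs}
 +\frac{(1+\lambda^2)L}{(1-\sigma)(r-\sigma)}\|\bs\|^2 .
\end{equation}
\end{lemma}

See Appendix~\ref{app:descent} for the proof. With $U=W$, $\sigma=\lambda$, and
$\bs=D^k\by^k$, the lemma describes one iteration of~\eqref{eq:gt}. If the
stepsizes are small and bounded away from zero, and $r$ is close to one, the
last three terms of~\eqref{eq:descent} have a nonpositive sum. Linear
convergence then follows from~\eqref{eq:lower}. We allow $U\ne W$ only to retain
the dependence on $\omega$ found in~\cite{adgt}.

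\begin{theorem}\label{thm:gt}
Let Assumptions~\ref{as:network} and~\ref{as:functions} hold, and let
$0<t<1-\lambda$. Run~\eqref{eq:gt} with any stepsizes such that
\begin{equation}\label{eq:condition}
 \frac t{2\mu}\le\alpha_i^k-\frac{\chi L}{1-\lambda-t}\,(\alpha_i^k)^2
 \qquad\text{for all $i$ and all $k\ge1$.}
\end{equation}
Define $V$ with $\sigma=1-(1-\lambda)/\eta$ and $r=1-t/\eta$, where
$\eta=(1-\lambda+\omega)/2$, and write $V_k=V(\bx^k,\bz^k)$. Then, for all
$k\ge1$,
\[
 V_{k+1}\le(1-t)V_k
 \qquad\text{and}\qquad
 \|\bx^k-\bx^*\|^2\le\frac{2V_1}{\mu}(1-t)^{k-1}.
\]
\end{theorem}

See Appendix~\ref{app:gt} for the proof. It remains to express this result in
the constants of~\cite{adgt}. Let $\amax=\sup_{i,\,k\ge1}\alpha_i^k$,
$a=L\amax$, and $m=\mu/(2\gamma L)$. The comparison matrix of~\cite{adgt} is
\[
 \Upsilon=
 \begin{bmatrix}
  \lambda+\lambda a & \lambda\amax & \sqrt n\,\lambda a\\
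  L(\omega+a) & \lambda+a & \sqrt n\,La\\
  a/\sqrt n & \amax/\sqrt n & 1-m
 \end{bmatrix}.
\]
Its stepsize threshold is
\begin{equation}\label{eq:alphabar}
 \bar\alpha=\frac1{L\delta_1+1+\sqrt n\,L\delta_2}\,
 \min\left\{\frac{(1-\lambda)\delta_1}{\lambda},\
 \frac{1-\lambda-L\omega\delta_1}{L}\right\},
\end{equation}
where the first entry of the minimum is omitted if $\lambda=0$, and
$\delta_1,\delta_2$ are any numbers with
\begin{equation}\label{eq:delta}
 0<\delta_1<\frac{1-\lambda}{L\omega},\qquad
 \delta_2>\frac{L(L\delta_1+1)}{\sqrt n\,\mu^2}.
\end{equation}

\begin{theorem}\label{thm:adgt}
Let Assumptions~\ref{as:network}--\ref{as:init} hold, and run AdGT
\eqref{eq:gt}--\eqref{eq:rule} with
$\gamma>\max\{L/\mu,\ 1/(2\mu\bar\alpha)\}$. Then $\rho(\Upsilon)<1$, and
Theorem~\ref{thm:gt} applies with $t=1-\rho(\Upsilon)^2$. In particular,
\[
 \|\bx^k-\bx^*\|\le\sqrt{2V_1/\mu}\;\rho(\Upsilon)^{k-1}
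 \qquad\text{for all }k\ge1 .
\]
\end{theorem}

This statement contains \cite[Theorems~1 and~2]{adgt}. See
Appendix~\ref{app:adgt} for the proof.

\begin{remark}\label{rem:gamma}
Theorem~\ref{thm:gt} also covers smaller safety factors. Suppose that
\begin{equation}\label{eq:newgamma}
 \gamma>\frac{\kappa\chi}{2(1-\lambda)}.
\end{equation}
By Lemma~\ref{lem:range}, the stepsizes then lie in a compact subinterval of
$\bigl(0,(1-\lambda)/(\chi L)\bigr)$. Hence \eqref{eq:condition} holds for small
$t>0$, and AdGT converges linearly. Since $(1-\lambda)\chi\le1+\lambda^2<2$,
every $\gamma\ge\kappa/(1-\lambda)^2$ satisfies~\eqref{eq:newgamma}. The
explicit condition in \cite[Remark~10]{adgt} is
$\gamma>5\kappa(1+2\kappa^2)/\bigl(2(1-\lambda)^2\bigr)$. No choice of
$\delta_1,\delta_2$ avoids the cubic dependence there, because
\eqref{eq:alphabar} and~\eqref{eq:delta} force $\bar\alpha<1/(L\kappa^2)$.
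\end{remark}

\section{Conclusion}\label{sec:conclusion}

The linear convergence of AdGT follows from one descent inequality for a convex
potential built from the Lagrangian. The argument recovers the hypotheses and
the rate of~\cite{adgt}, and it shows that a safety factor linear in $\kappa$ is
enough. Like the original proof, it uses only the range of the adaptive
stepsizes. We do not know whether the finer structure of rule~\eqref{eq:rule}
permits a safety factor independent of $\kappa$.

\appendix

\section{Proof of Lemma~\ref{lem:range}}\label{app:range}

\begin{proof}
Assumption~\ref{as:functions} gives $\mu\le L_{f_i}^k\le L$ whenever
$L_{f_i}^k$ is defined, in particular at $k=0$. The first entry of the minimum
in~\eqref{eq:rule} then lies in $[\frac1{2\gamma L},\frac1{2\gamma\mu}]$, and
the second is at least $\alpha_i^k$. When $L_{f_i}^k$ is undefined, the stepsize
does not change. Since $\alpha_i^0\ge\frac1{2\gamma L}$, both bounds follow by
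induction.
\end{proof}

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

\begin{proof}
We have $\bz'\in\cZ$, $\bar\bx'=\bar\bx-\bar\bs$, and
$\tilde\bx'=U\tilde\bx-W\tilde\bs$. Fix a test point $\bu\in\cZ$ for
$V(\bx',\bz')$. We compare it with the test point $\bw\in\cZ$ for $V(\bx,\bz)$
defined by
\[
 r\bw=U\bu+\tilde\bs .
\]

The Lagrangian $\phi(\bv)=f(\bv)-f^*+\ip{\bz}{\bv}$
satisfies~\eqref{eq:quadratic} in place of $f$, with $\nabla\phi(\bx)=\by$ and
$\phi(\bx^*)=0$. Taking $\bv=\bar\bx'+\bu$, $\bv=\bar\bx+\bw$, and $\bv=\bx^*$,
and using $\|\bx-\bx^*\|\ge\|\bar\bx-\bx^*\|$, we get
\begin{align*}
 \phi(\bar\bx'+\bu)&\le\phi(\bx)+\ip{\by}{\bu-\tilde\bx-\bar\bs}
   +\tfrac L2\|\bu-\tilde\bx-\bar\bs\|^2,\\
 \phi(\bx)&\le\phi(\bar\bx+\bw)+\ip{\by}{\tilde\bx-\bw},\\
 \phi(\bx)&\le\ip{\by}{\tilde\bx}+\ip{\by}{\bar\bx-\bx^*}
   -\tfrac\mu2\|\bar\bx-\bx^*\|^2
   \le\ip{\by}{\tilde\bx}+\tfrac1{2\mu}\|\by\|^2 .
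\end{align*}
Add these three lines with weights $1$, $r$, and $1-r$, and then add the
identity $\ip{\bz'-\bz}{\bu}=\ip{\by}{U\bu-\bu}$. The terms $\phi(\bx)$ cancel,
and the vectors paired with $\by$ sum to $U\bu-r\bw-\bar\bs=-\bs$. By
orthogonality,
$\frac12\|\bu-\tilde\bx-\bar\bs\|^2\le\|\bu\|^2+\|\tilde\bx\|^2+\|\bar\bs\|^2$.
Therefore
\begin{equation}\label{eq:value}
\begin{split}
 f(\bar\bx'+\bu)-f^*+\ip{\bz'}{\bu}
 \le{}& r\bigl(f(\bar\bx+\bw)-f^*+\ip{\bz}{\bw}\bigr)
   +\frac{1-r}{2\mu}\|\by\|^2-\ip{\by}{\bs}\\
 &+L\bigl(\|\bu\|^2+\|\tilde\bx\|^2\bigr)+L\|\bar\bs\|^2 .
\end{split}
\end{equation}

Convexity of the square gives $(\sigma b+c)^2\le\sigma b^2+c^2/(1-\sigma)$.
Apply this to
$\|\tilde\bx'\|\le\sigma\|\tilde\bx\|+\lambda\|\tilde\bs\|$ and to
$r\|\bw\|\le\sigma\|\bu\|+\|\tilde\bs\|$. Adding the two results and rearranging
yields
\begin{equation}\label{eq:penalty}
 \|\tilde\bx'\|^2-r\|\bu\|^2
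 \le r\bigl(\|\tilde\bx\|^2-r\|\bw\|^2\bigr)
 -(r-\sigma)\bigl(\|\bu\|^2+\|\tilde\bx\|^2\bigr)
 +\frac{1+\lambda^2}{1-\sigma}\|\tilde\bs\|^2 .
\end{equation}

Now add $L/(r-\sigma)$ times~\eqref{eq:penalty} to~\eqref{eq:value}. The terms
$L(\|\bu\|^2+\|\tilde\bx\|^2)$ cancel. By~\eqref{eq:V}, the two brackets
containing $\bw$ contribute at most $rV(\bx,\bz)$ in total. The coefficient $L$
of $\|\bar\bs\|^2$ is at most that of $\|\tilde\bs\|^2$. Taking the supremum of
the left side over $\bu\in\cZ$ gives~\eqref{eq:descent}.
\end{proof}

\section{Proof of Theorem~\ref{thm:gt}}\label{app:gt}

\begin{proof}
We have $1-\lambda\le\eta\le1$, so $0\le\sigma<r<1$. The eigenvalues of $I-W$ on
$\one^\perp$ lie in $[1-\lambda,\omega]=[\eta(1-\sigma),\eta(1+\sigma)]$. Hence
Lemma~\ref{lem:descent} applies to $U=I-(I-W)/\eta$. Take
$(\bx,\bz)=(\bx^k,\bz^k)$ and $\bs=D^k\by^k/\eta$. By~\eqref{eq:gt}
and~\eqref{eq:z},
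\[
 (\bx^{k+1},\bz^{k+1})=(1-\eta)(\bx^k,\bz^k)+\eta(\bx',\bz').
\]
Since $V$ is convex, \eqref{eq:descent} gives
\[
 V_{k+1}\le(1-t)V_k+\sum_{i=1}^n\left(\frac t{2\mu}-\alpha_i^k
 +\frac{\eta(1+\lambda^2)L\,(\alpha_i^k)^2}{(1-\lambda)(1-\lambda-t)}\right)
 \|\bm y_i^k\|^2,
\]
where $\bm y_i^k$ is the $i$th row of $\by^k$. Every coefficient in the sum is
nonpositive by~\eqref{eq:condition}, because
\[
 \eta(1+\lambda^2)=2\eta\lambda+\eta(1-\lambda)^2
 \le\lambda(1-\lambda+\omega)+(1-\lambda)^2=(1-\lambda)\chi .
\]
Thus $V_{k+1}\le(1-t)V_k$, and \eqref{eq:lower} gives the bound on the iterates.
\end{proof}

\section{Proof of Theorem~\ref{thm:adgt}}\label{app:adgt}

\begin{proof}
The matrix $\Upsilon$ is nonnegative, and Lemma~\ref{lem:range} gives
$\amax\le1/(2\gamma\mu)<\bar\alpha$. As in~\cite{adgt}, the vector
$\beta=(\delta_1,1,\delta_2)^\top$ satisfies $\Upsilon\beta<\beta$. Indeed, the
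first two rows restate $\amax<\bar\alpha$, and the third follows from
$\amax\le1/(2\gamma\mu)$ and~\eqref{eq:delta}. The nonnegative matrix
$\diag(\beta)^{-1}\Upsilon\diag(\beta)$ thus has row sums below one, so
$\rho(\Upsilon)<1$.

Let $t=1-\rho(\Upsilon)^2$ and $q=1-t/2$, so that $\rho(\Upsilon)<q<1$. The
Neumann series $v=\sum_{j\ge0}(\Upsilon/q)^j(1,1,1)^\top$ converges to a
positive vector with $\Upsilon v<qv$. Scale $v$ so that $v_3=1/\sqrt n$. After
nonnegative terms are dropped, the three rows of $\Upsilon v<qv$ give
\[
 (1-\lambda)v_1\ge\lambda a,\qquad
 (q-\lambda-a)v_2\ge L(\omega v_1+a)\ge\chi La,\qquad
 m-t/2\ge\amax v_2 .
\]
The third inequality and Lemma~\ref{lem:range} show that $t/2<m\le a$. Together
with the second, this gives $0<q-\lambda-a<1-\lambda-t$. Hence $t<1-\lambda$
and, for all $i$ and $k\ge1$,
\[
 \frac t2\le m-\frac{\chi a^2}{1-\lambda-t}
 \le\mu\alpha_i^k-\frac{\chi\mu L\,(\alpha_i^k)^2}{1-\lambda-t},
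\]
where we used $m\le\mu\alpha_i^k$ and $\mu L(\alpha_i^k)^2\le a^2$. This
is~\eqref{eq:condition}, so Theorem~\ref{thm:gt} applies with
$1-t=\rho(\Upsilon)^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{xu2015}
J.~Xu, S.~Zhu, Y.~C. Soh, and L.~Xie, ``Augmented distributed gradient methods
for multi-agent optimization under uncoordinated constant stepsizes,'' in
\emph{Proc. IEEE Conf. Decision and Control}, 2015, pp.~2055--2060.

\bibitem{next}
P.~Di~Lorenzo and G.~Scutari, ``NEXT: In-network nonconvex optimization,''
\emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~2, no.~2, 2016.

\bibitem{quli}
G.~Qu and N.~Li, ``Harnessing smoothness to accelerate distributed
optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, 2018.

\bibitem{diging}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for
distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.},
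vol.~27, no.~4, 2017.

\bibitem{uncoordinated}
A.~Nedi\'c, A.~Olshevsky, W.~Shi, and C.~A. Uribe, ``Geometrically convergent
distributed optimization with uncoordinated step-sizes,'' in \emph{Proc.
American Control Conf.}, 2017; arXiv:1609.05877.

\bibitem{spectral}
D.~Jakoveti\'c, N.~Kreji\'c, and N.~Krklec Jerinki\'c, ``Exact spectral-like
gradient method for distributed optimization,'' \emph{Comput. Optim. Appl.},
vol.~74, pp.~703--728, 2019.

\bibitem{frost}
R.~Xin, C.~Xi, and U.~A. Khan, ``FROST -- Fast row-stochastic optimization with
uncoordinated step-sizes,'' arXiv:1803.09169, 2018.

\bibitem{gao}
J.~Gao, X.~Liu, Y.-H. Dai, Y.~Huang, and P.~Yang, ``Geometric convergence for
distributed optimization with Barzilai--Borwein step sizes,'' arXiv:1907.07852,
2019.

\bibitem{sonata}
Y.~Sun, A.~Daneshmand, and G.~Scutari, ``Distributed optimization based on
gradient-tracking revisited: Enhancing convergence rate via surrogation,''
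arXiv:1905.02637, 2019.

\bibitem{kl}
X.~Chen, T.~Cao, and G.~Scutari, ``Enhancing convergence of decentralized
gradient tracking under the KL property,'' arXiv:2412.09556, 2024.

\bibitem{alghunaim}
S.~A. Alghunaim, ``Stochastic gradient tracking over time-varying networks:
One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.

\bibitem{adgt}
D.~Ghaderyan and S.~Werner, ``AdGT: Decentralized gradient tracking with
adaptive per-agent stepsizes,'' arXiv:2504.15196, 2025.

\bibitem{mm}
Y.~Malitsky and K.~Mishchenko, ``Adaptive gradient descent without descent,''
in \emph{Proc. Int. Conf. Machine Learning}, 2020.

\bibitem{jakovetic}
D.~Jakoveti\'c, ``A unification and generalization of exact distributed
first-order methods,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~5,
no.~1, pp.~31--46, 2019.

\bibitem{smoothgap}
Q.~Tran-Dinh, O.~Fercoq, and V.~Cevher, ``A smooth primal-dual optimization
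framework for nonsmooth composite convex minimization,'' \emph{SIAM J. Optim.},
vol.~28, no.~1, 2018.

\bibitem{polyak}
B.~T. Polyak, ``Gradient methods for the minimisation of functionals,''
\emph{USSR Comput. Math. Math. Phys.}, vol.~3, no.~4, 1963.

\bibitem{bc}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator
Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.

\end{thebibliography}
\end{document}
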